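# Data Reuse Is Worth Two Hyperparameters: Near-Tight Query Bounds for Bayesian Bilevel Optimization with Smooth Losses and Convex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian bilevel optimization (BBO) tunes $d$ hyperparameters and trains a model for each candidate, always on the same data. We determine, up to logarithmic factors, how many per-example loss and gradient queries any method needs to solve this problem globally to excess risk $\epsilon$. We assume that $d$ is fixed, that the loss is bounded, Lipschitz, jointly smooth and convex in the model parameters, and that the optimally trained risk lies in a Matérn-$\nu$ RKHS ball. The complexity is $\widetilde\Theta(\epsilon^{-2-(d-2)_+/\max\{\nu,2\}})$. For methods that query each example only once, it is $\widetilde\Theta(\epsilon^{-2-d/\max\{\nu,2\}})$. Reusing data therefore removes two dimensions from the search. Strong convexity removes two more, and we find the dependence on its modulus between zero and a small constant. The lower bounds hold even when the hyperparameter is only the center of a quadratic penalty.

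## 1 Introduction

Hyperparameter tuning is expensive because every candidate must be trained and validated. Fu et al. (2024) analyze the usual procedure, which they call Bayesian bilevel optimization. An outer loop proposes $T$ hyperparameters, and an inner loop takes $N$ steps of stochastic gradient descent (SGD) for each. They recommend $N\asymp T$ and state a regret bound of order $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain. For a Matérn-$\nu$ kernel, this amounts to $\widetilde O(\epsilon^{-4-2d/\nu})$ gradient evaluations for accuracy $\epsilon$.

How far can this cost be reduced? The outer problem needs $\epsilon^{-d/\nu}$ evaluations (Bull, 2011), and training and validating one model takes $\epsilon^{-2}$ steps. Their product, $\epsilon^{-2-d/\nu}$, is a natural guess. It is also the lower bound for kernel optimization with independent noise (Scarlett et al., 2017).

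However, Fu et al. stress that the errors in BBO are not a martingale difference sequence. They come from training and validating on one fixed dataset. Their analysis treats this dependence as a difficulty. We show that it is also a resource when the loss is jointly smooth, and we measure its value. The table gives the factor by which the optimal number of queries exceeds $\epsilon^{-2}$, up to logarithms. Here $\bar\nu=\max\{\nu,2\}$.

| Training problem | Each example queried once | Examples reused |
|---|---|---|
| Convex | $\epsilon^{-d/\bar\nu}$ | $\epsilon^{-(d-2)_+/\bar\nu}$ |
| Strongly convex, with a small fixed modulus | $\epsilon^{-(d-2)_+/\bar\nu}$ | $\epsilon^{-(d-4)_+/\bar\nu}$ |

Our contributions are the following.

1. We prove the lower bounds in the table for all randomized methods that see the data through loss and gradient queries. The hard problems satisfy the assumptions of Fu et al. No acquisition function, inner horizon, warm start or variance reduction can beat these bounds.
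2. We give an algorithm that attains them under joint smoothness, an assumption that Fu et al. do not make. With convex training, it tunes two hyperparameters globally at nearly the cost of training and validating one model. This case needs no kernel assumption.
3. We deduce the minimax regret of the recommended pairs in the convex, jointly smooth class. At $N\asymp T$, it is polylogarithmic for $d\le2$ and $\widetilde\Theta(T^{(d-2)/(2\bar\nu+d-2)})$ for $d>2$.

## 2 Related Work

**Bayesian optimization.** Bull (2011) and Scarlett et al. (2017) give lower bounds for exact and independently noisy evaluations. Bogunovic & Krause (2021) allow a bounded bias. Maran & Szepesvári (2026) reduce its amplification for Matérn kernels to logarithmic factors, and Liu (2027) handles prescribed evaluation tolerances by local polynomial interpolation. These works treat an evaluation as a single number and do not count the training behind it. Pearce et al. (2022) design acquisition functions that exploit common random numbers.

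**Bilevel optimization and solution paths.** Oracle lower bounds for stochastic nonconvex and bilevel problems, such as those of Arjevani et al. (2023) and Pan & Yang (2026), concern stationary points. We ask for a global optimum. Giesen et al. (2012) and Ndiaye et al. (2019) count the grid points needed along a one-dimensional regularization path. Dong et al. (2025) share gradient information across hyperparameters. Their rates require strong convexity and a smooth solution path, and their gradients have no sampling error from data.

**Variance reduction.** Multilevel Monte Carlo computes a smooth, low-dimensional family of integrals at nearly the price of one (Heinrich & Sindambiwe, 1999; Heinrich, 2001). This is the closest antecedent of our algorithm. That theory already suggests the threshold $d=4$ for twice differentiable integrands, but it has no training step. We combine it with the control variates of Johnson & Zhang (2013) and Xiao & Zhang (2014), and with hierarchical search (Munos, 2011). Carlon et al. (2020) chain such control variates along a single optimization trajectory.

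**Remark.** Our lower bound uses Feldman's (2016) convex functions on disjoint spherical caps and the testing argument of Auer et al. (2002). The new step is to make a quadratic hyperparameter penalty steer the trained model through all the caps, while the optimally trained risk stays in a fixed RKHS ball.

## 3 Preliminaries

Let $\Lambda=[0,1]^d$, let $\Theta$ be the closed Euclidean unit ball of $\mathbb R^p$, and write $w=(\lambda,\theta)$. For a loss $\ell$ and a data distribution $\mathcal D$, define

$$L(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z),\qquad F(\lambda)=\min_{\theta\in\Theta}L(\lambda,\theta),\qquad F^*=\min_{\lambda\in\Lambda}F(\lambda).$$

This is the problem of Fu et al. (2024). A pair $w\in\Lambda\times\Theta$ is *$\epsilon$-optimal* if $L(w)\le F^*+\epsilon$.

**Regret.** A method runs for $T$ rounds, makes at most $N$ queries per round, and recommends $w_t^+\in\Lambda\times\Theta$ after round $t$. Its regret is $R_T=\sum_{t\le T}(L(w_t^+)-F^*)$. As in the expected improvement algorithm of Fu et al., the recommendation may differ from the latest query.

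### 3.1 Inner Level of BBO: The Loss

Let $\mu\in[0,1]$. We assume the following for every $z$.

- **(A1) Joint smoothness.** The gradient of $\ell(\cdot,z)$ is 1-Lipschitz on $\Lambda\times\mathbb R^p$. On $\Lambda\times\Theta$, we have $|\ell|\le1$ and $\|\nabla\ell\|\le1$.
- **(A2) Convexity.** For every $\lambda$, the function $\ell(\lambda,\cdot,z)$ is convex and $L(\lambda,\cdot)$ is $\mu$-strongly convex. The value $\mu=0$ is allowed.

Joint smoothness is common in gradient-based bilevel optimization (Ghadimi & Wang, 2018). No convexity in $\lambda$ is assumed.

### 3.2 Outer Level of BBO: The Kernel

Fix $B>0$ and a Matérn kernel $k$ of smoothness $\nu>0$.

- **(A3) RKHS regularity.** $\|F\|_k\le B$.

The norm $\|F\|_k$ is equivalent to the smallest Sobolev norm $H^{\nu+d/2}(\mathbb R^d)$ of an extension of $F$ (Bull, 2011, Lemmas 1–3). Throughout, constants may depend on $d$, $k$ and $B$, but not on $p$, $\mu$ or $\epsilon$.

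### 3.3 Queries and Data Reuse

Let $z_1,z_2,\dots$ be independent examples from $\mathcal D$. A *query* specifies $w\in\Lambda\times\mathbb R^p$ and an index $i$. It returns $\ell(w,z_i)$ and the full gradient $\nabla\ell(w,z_i)$. Algorithms may be adaptive and randomized, and have no other access to the problem. Only queries are counted. An algorithm is *one-pass* if it never repeats an index. The algorithms of Fu et al. do repeat indices, and make $O(N)$ queries per round.

**Definition 1.** Let $Q_{\rm reuse}(\epsilon,\mu)$ be the least $Q$ with the following property. For every $p$, some algorithm makes at most $Q$ queries and returns an $\epsilon$-optimal pair with probability at least $2/3$ on every problem satisfying (A1)–(A3). Define $Q_{\rm once}(\epsilon,\mu)$ in the same way for one-pass algorithms.

## 4 Main Results

For $m\in\{2,4\}$, define

$$\Gamma_m(\epsilon,\mu)=\max_{\epsilon^{1/\bar\nu}\le h\le1}\frac{h^{m-d}}{h^2+\mu}.$$

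We prove that, for $0\le\mu\le\mu_0$ and small $\epsilon$,

$$Q_{\rm reuse}=\widetilde\Theta(\epsilon^{-2}\Gamma_4),\qquad Q_{\rm once}=\widetilde\Theta(\epsilon^{-2}\Gamma_2).$$

The factor $\Gamma_4$ in dimension $d+2$ equals $\Gamma_2$ in dimension $d$. In this sense, data reuse is worth two hyperparameters.

### 4.1 Lower Bounds for BBO

**Theorem 1.** *There are constants $c,\epsilon_0,\mu_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and $0\le\mu\le\mu_0$,*

$$Q_{\rm reuse}(\epsilon,\mu)\ge\frac{c\,\Gamma_4(\epsilon,\mu)}{\epsilon^2},\qquad Q_{\rm once}(\epsilon,\mu)\ge\frac{c\,\Gamma_2(\epsilon,\mu)}{\epsilon^2\log(1/\epsilon)}.$$

*Both bounds hold already for $p=O(\log(1/\epsilon))$ and losses of the form $c'\|\lambda-A\theta\|^2+g(\theta,z)$, where $A\theta$ is a fixed multiple of the first $d$ coordinates of $\theta$.*

**Proof Sketch of Theorem 1.** Divide $\Lambda$ into $h^{-d}$ cells, and set $q\asymp h^2+\mu$ and $\rho=h/\sqrt q$. Each cell steers the trained model into its own spherical cap at scale $\rho$. Each example switches on a convex penalty in each cap with probability $q$. In one unknown cap, this probability is smaller by about $\epsilon/\rho^2$.

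A query reveals at most one switch, so testing a cap takes about $q\rho^4/\epsilon^2$ queries. A Legendre transform cancels the mean effect of all the ordinary caps. As a result, $F$ is exactly one smooth bump of height about $\epsilon$ and width about $h$. For one-pass methods, additive noise hides the special cap more effectively. Appendix B gives the proof.

**Comparison with previous works.** The bounds of Bull (2011) and Scarlett et al. (2017) restrict a method to evaluations of $F$. Theorem 1 lets it inspect and alter the whole training process. The data-dependent part of the loss does not involve $\lambda$, so further smoothness of the loss in $\lambda$ cannot help.

### 4.2 Inner Level of BBO: Transferring a Trained Model

A *checkpoint* consists of a pair $w=(\lambda,\theta)\in\Lambda\times\Theta$ and estimates $\hat L,\hat g$ of $L(w),\nabla L(w)$. For $h\in(0,1]$, put

$$r=r(h)=\frac{h}{\sqrt{h^2+\mu}},\qquad D_h(g_\lambda,g_\theta)=(hg_\lambda,\,rg_\theta).$$

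The function $r$ is nondecreasing, and $h/\sqrt2\le r\le1$. A checkpoint has *training error* $L(w)-F(\lambda)$ and *value error* $|\hat L-L(w)|$. Its *gradient error at scale $h$* is $\|D_h(\hat g-\nabla L(w))\|$.

Algorithm 1 in Appendix A turns a checkpoint at $(\lambda',\theta')$ into one at a nearby $\lambda$. Its one-pass version stores no gradient, and we take its gradient error to be zero.

**Lemma 2.** *Assume (A1) and (A2). Let $a>0$ and $\iota\ge1$. Suppose that the input checkpoint has gradient error at most $b$ at scale $h$, and that*

$$\|\lambda-\lambda'\|_\infty\le h/2,\qquad L(\lambda,\theta')-F(\lambda)\le5dh^2,\qquad a+b\le h^2.$$

*Then, for a constant $C_*\ge1$, with probability at least $1-3e^{-\iota}$:*

- *the new training error is at most $C_*(a+b)$;*
- *the value error increases by at most $C_*(a+b)$;*
- *the new gradient error at scale $h$ is at most $b+C_*a$.*

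*Algorithm 1 makes $O(h^2r^2\iota/a^2)$ queries. Its one-pass version makes $O(r^2\iota/a^2)$.*

**Remark 1.** When $\mu=0$, the new model may be at constant distance from the old one, however small $h$ is. The saving comes from convexity and smoothness. They force two nearly optimal models to have nearly equal per-example gradients in mean square.

### 4.3 Outer Level of BBO: Matching Bounds and Regret

**Theorem 3.** *Assume (A1)–(A3), and let $\epsilon,\delta\in(0,1/2]$. Algorithm 2, run with accuracy $\epsilon/C$ for a suitable constant $C$, returns an $\epsilon$-optimal pair with probability at least $1-\delta$. It makes*

$$O\!\left(\epsilon^{-2}\,\Gamma_4(\epsilon,\mu)\log^6\frac1{\epsilon\delta}\right)$$

*queries to $O(\epsilon^{-2}\log^6\frac1{\epsilon\delta})$ distinct examples. Its one-pass version satisfies the same query bound with $\Gamma_2$ in place of $\Gamma_4$. If $\nu\le2$, neither version uses (A3).*

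**Proof Sketch of Theorem 3.** Refine $\Lambda$ dyadically, and keep a cube of side $h$ only if its checkpoint is $O(h^2)$-optimal. Reflection about the cube's center shows that this checkpoint is an $O(h^2)$-optimal warm start throughout the cube. Lemma 2 therefore applies, and one level costs $\widetilde O(h^{2-d}r^2/\epsilon^2)$ queries. At side $\epsilon^{1/\bar\nu}$, the search ends, with polynomial interpolation if $\nu>2$.

**Corollary 4.** *Let $\mu=0$ and $\beta=2+(d-2)_+/\bar\nu$. If $NT$ exceeds a constant, the minimax expected regret under (A1)–(A3), in the worst case over $p$, is*

$$\widetilde\Theta\big(T(NT)^{-1/\beta}\big).$$

**Comparison with previous works.** Take four hyperparameters, convex training and the Matérn-$5/2$ kernel. The guarantee of Fu et al. requires $\widetilde O(\epsilon^{-7.2})$ queries. Accurate independent training with interpolation requires $\widetilde O(\epsilon^{-3.6})$, which Theorem 1 shows is optimal among one-pass methods. The optimum over all methods is $\widetilde\Theta(\epsilon^{-2.8})$. At $N\asymp T$, the regret exponent falls from their $13/18$ to $2/7$, and no further. Some regularity in $\lambda$ is necessary to beat the product bound (Remark 2).

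**Practical insights: The Inner Horizon Should Shrink with the Search Scale.** With convex training, a candidate at distance about $h$ from a retained checkpoint needs only $\widetilde O(h^2/\epsilon^2)$ steps. To obtain this saving, the method stores the checkpoint's gradient along with its weights. Strong convexity starts to matter at three hyperparameters. For $d\in\{3,4\}$,

$$\Gamma_4\asymp\min\{\mu^{-1},\epsilon^{-2/\bar\nu}\}^{(d-2)/2}.$$

## 5 Conclusion

For jointly smooth losses with convex training, we have determined the query complexity of BBO up to logarithms, with and without data reuse. The results concern a fixed number of hyperparameters and oracle access to the loss. We have not determined the exact logarithmic factors or the complexity of narrower classes such as least squares.

## A Algorithms

The small constants $c_1$ and $c_2$ are chosen in Appendices C and D.

**Algorithm 1: Transfer.**

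*Input:* a checkpoint $(w',\hat L',\hat g')$ with $w'=(\lambda',\theta')$, a target $\lambda$, a scale $h$, and parameters $a,\iota$.

1. Set $n=\lceil h^2r^2\iota/a^2\rceil$, $\eta=c_1a/h^2$, and $\Theta'=\{\theta\in\Theta:\|\theta-\theta'\|\le4\sqrt d\,r\}$.
2. Start from $\theta_0=\theta'$. With new examples $z_0,\dots,z_{n-1}$, take the projected steps
$$\theta_{i+1}=\Pi_{\Theta'}(\theta_i-\eta g_i),\qquad g_i=\nabla_\theta\ell(\lambda,\theta_i,z_i)-\nabla_\theta\ell(w',z_i)+\hat g'_\theta.$$
Put $\bar\theta=n^{-1}\sum_{i=1}^n\theta_i$ and $w=(\lambda,\bar\theta)$.
3. On $n$ further examples, compute the averages $\bar U^0,\bar U^1$ of
$$U^0=\ell(w,z)-\ell(w',z)-\langle\nabla\ell(w',z),w-w'\rangle,\qquad U^1=\nabla\ell(w,z)-\nabla\ell(w',z).$$
4. Return $w$, $\hat L=\hat L'+\langle\hat g',w-w'\rangle+\bar U^0$, and $\hat g=\hat g'+\bar U^1$.

*One-pass version.* Use $n=\lceil r^2\iota/a^2\rceil$, $\eta=c_1a$ and $g_i=\nabla_\theta\ell(\lambda,\theta_i,z_i)$. Obtain $\hat L$ by adding to $\hat L'$ the average of $n$ independent copies of $\langle\nabla\ell(w'+t(w-w'),z),w-w'\rangle$, with $t$ uniform on $[0,1]$.

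**Algorithm 2: Multilevel tuning.**

*Input:* $\epsilon,\delta$. Set $J=\lfloor\bar\nu^{-1}\log_2(1/\epsilon)\rfloor$, $h_j=2^{-j}$, $a=c_2\epsilon/(J+2)^2$, and $\iota=C\log(1/(\epsilon\delta))$ with $C$ large.

Perform steps 1–3 on each of the $3^d$ faces of $\Lambda$, including its vertices and $\Lambda$ itself.

1. Make a checkpoint at the face's center, with $\theta=0$, by averaging $\lceil\iota/a^2\rceil$ new examples. The face is the only *live* cube at level $0$.
2. For $j=1,\dots,J$, halve each live cube of level $j-1$ in every free coordinate. A vertex is its own only child. Transfer the parent's checkpoint to each child's center at scale $h_{j-1}$. Declare a child live if its $\hat L$ is within $dh_j^2$ of the smallest at this level.
3. If $\nu\le2$, take the pair of any live cube of level $J$ as this face's candidate. Otherwise:
   - (a) In each such cube, transfer at scale $h_J$ to the tensor grid with $\lfloor\nu\rfloor+1$ equally spaced points per edge. Interpolate the values $\hat L$ by a polynomial of degree at most $\lfloor\nu\rfloor$ in each variable.
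   - (b) Choose a cube and a point $\hat\lambda$ in it with the smallest interpolated value. Transfer that cube's checkpoint to $\hat\lambda$ at scale $h_J$ to obtain the candidate.

Finally, evaluate each candidate on $\lceil\iota/\epsilon^2\rceil$ new examples and return the best.

With reuse, all transfers in one iteration of step 2 share their $2n$ examples, as do all transfers in step 3(a). The one-pass version draws new examples for every call.

## B Proof of Theorem 1

Fix $h$ such that $1/h\ge4$ is an integer. Let $\mathcal U$ be the set of centers of the $M=h^{-d}$ unit cubes tiling $[0,1/h]^d$.

With $P=\lceil256\log M\rceil$, choose unit vectors $v_u\in\mathbb R^P$, $u\in\mathcal U$, whose pairwise inner products are at most $1/8$. Normalized random sign vectors work with positive probability, since each pair fails with probability at most $e^{-P/128}$.

### Constructing the Loss

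Fix the following $C^\infty$ functions, depending only on $d$.

- $\psi:\mathbb R\to\mathbb R$ vanishes on $(-\infty,10]$ and has $0<\psi''\le1$ on $(10,\infty)$.
- $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,12]$ and $0$ on $[13,\infty)$.
- $t:\mathbb R\to\mathbb R$ has compact support, equals the identity on $[-12,12]$, and has $|t''|\le1/44$. For example, take $t(s)=S\,t_0(s/S)$ with $S$ large, where $t_0$ has compact support and equals the identity on $[-1,1]$.
- $\alpha:\mathbb R^d\to[0,11]$ is supported in $K=[-1/4,1/4]^d$ and has $\alpha(0)=11$.

The function $\varphi_u(y)=\chi(\|y\|)\psi(\langle v_u,y\rangle)$ is supported in the closed cap

$$S_u=\{y:\|y\|\le13,\ \langle v_u,y\rangle\ge10\}.$$

These caps are disjoint. A common point would give $20\le13\|v_u+v_{u'}\|\le19.5$.

For $\tau<1$, define

$$G(a,\tau)=\max_s\{as-s^2/2-(1-\tau)\psi(s)\}.$$

The maximizer $s(a,\tau)$ solves $s+(1-\tau)\psi'(s)=a$. Thus $G$ is smooth by the implicit function theorem, $G(0,\tau)=0$, and $s(a,\tau)\in[0,a]$ for $a\ge0$. Also $s(11,0)>10$, so $\psi_0:=\psi(s(11,0))>0$.

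For $x\in\mathbb R^d$, $y\in\mathbb R^P$ and $\xi\in[0,1]^{\mathcal U}$, set

$$W(\lambda,x,y)=\frac{C_1}2\|x-\lambda\|^2+\frac12\|y\|^2+\sum_u\Big[G(\alpha(x-u),0)-\alpha(x-u)\,t(\langle v_u,y\rangle)\Big],$$

$$H(y,\xi)=C_2\,\psi(\|y\|-1)+\sum_u\xi_u\varphi_u(y).$$

**Lemma 5.** *For suitable $C_1,C_2$ depending only on $d$, the function $W$ is $1/2$-strongly convex in $(x,y)$, and $H$ is convex in $y$. The Hessians of $W$ and $H(\cdot,\xi)$ are bounded by a constant depending only on $d$.*

*Proof.* Near any point, at most one summand in each sum is nonzero. Each summand has bounded Hessian, uniformly in $P$.

The $yy$ block of $\nabla^2W$ is at least $(1-11/44)I=\frac34I$. The $xy$ block has norm at most $C$, and the $xx$ block is at least $(C_1-C)I$, with $C$ independent of $C_1$. Taking $C_1\ge4C^2+C+1/2$ proves the claim for $W$.

The Hessian of $\psi(\|y\|-1)$ has eigenvalues $\psi''(\|y\|-1)$ and $\psi'(\|y\|-1)/\|y\|$. They lie in $[0,1]$ and are bounded away from zero on $12\le\|y\|\le13$. Outside this annulus, every $\nabla^2\varphi_u$ is positive semidefinite. A large $C_2$ therefore makes $H$ convex. □

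Let $p=d+P$ and $R=\sqrt d+11$, and write $(x,y)=R\theta$. For $q\in[h^2,1/2]$ and $\rho=h/\sqrt q\le1$, define

$$\ell(\lambda,\theta,\xi)=c_0\Big[h^2W(\lambda/h,x/h,y/\rho)+\rho^2H(y/\rho,\xi)\Big].\tag{B.1}$$

The Hessian of the first term in brackets is $D(\nabla^2W)D$, where $D=\operatorname{diag}(I,I,\sqrt q\,I)$. Hence the bracket has uniformly bounded Hessian and is $q/2$-strongly convex in $(x,y)$. Its value and gradient vanish at the origin.

We can therefore choose $c_0=c_0(d)\le1$ so that $\|\nabla^2\ell\|\le1$ everywhere, and $|\ell|,\|\nabla\ell\|\le1/2$ on $\Lambda\times\Theta$. Now set

$$\mu_0=c_0/4,\qquad q=h^2+\mu/c_0.$$

Then $q\le1/2$, and $\ell$ is strongly convex in $\theta$ with modulus $c_0R^2q/2\ge\mu$. Thus (A1) and (A2) hold. The hyperparameter appears only in the term $\frac12c_0C_1\|x-\lambda\|^2$.

Fix $\tau\in(0,1/2]$. An example is a vector $\xi$ of independent bits. In problem $0$, every bit has mean $q$. In problem $u$, the mean of $\xi_u$ is changed to $(1-\tau)q$. Write $L_u,F_u$ for the corresponding risks.

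### Computing the Optimally Trained Risk

**Lemma 6.** *There is a smooth function $V$ on $\mathbb R^d\times[0,1/2]$, depending only on $d$, such that*

$$F_u(\lambda)=c_0h^2V(\lambda/h-u,\tau).$$

*Moreover, $V(\cdot,0)=0$, the function $V(\cdot,\tau)$ is supported in $K$, and $V(0,\tau)\le-\psi_0\tau$.*

*Proof.* In this proof, $\lambda,x,y$ denote the rescaled arguments of $W$. Put $\tau_u=\tau$ and $\tau_{u'}=0$ for $u'\ne u$. Since $q\rho^2=h^2$,

$$\frac{L_u}{c_0h^2}=W(\lambda,x,y)+\frac{C_2}q\psi(\|y\|-1)+\sum_{u'}(1-\tau_{u'})\varphi_{u'}(y).$$

We first minimize without the constraint $\theta\in\Theta$.

Suppose $x\in u'+K$. Put $a=\alpha(x-u')$ and $s=s(a,\tau_{u'})\in[0,11]$, and consider $y=sv_{u'}$. At this point, the radial term and its gradient vanish. Nearby, $\chi=1$, the function $t$ is the identity, and all other cap terms vanish. The $y$-gradient is therefore

$$\big(s+(1-\tau_{u'})\psi'(s)-a\big)v_{u'}=0.$$

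By convexity, this $y$ is optimal. The resulting value is $\frac{C_1}2\|x-\lambda\|^2+G(a,0)-G(a,\tau_{u'})$. If $x$ lies in no set $u'+K$, then $y=0$ is optimal. In both cases, the minimum over $y$ is

$$\frac{C_1}2\|x-\lambda\|^2-b_\tau(x-u),\qquad b_\tau(x):=G(\alpha(x),\tau)-G(\alpha(x),0).$$

Partial minimization preserves strong convexity, so this function is $1/2$-strongly convex in $x$. Define

$$V(\lambda,\tau)=\min_x\Big\{\frac{C_1}2\|x-\lambda\|^2-b_\tau(x)\Big\}.$$

The implicit function theorem shows that $V$ is smooth. Since $b_0=0$, we have $V(\cdot,0)=0$. For $\lambda\notin K$, the point $x=\lambda$ is stationary, so $V(\lambda,\tau)=0$. Substituting $s(11,0)$ into the definition of $G(11,\tau)$ gives $b_\tau(0)\ge\psi_0\tau$. Hence $V(0,\tau)\le-\psi_0\tau$.

It remains to check the constraint. By stationarity, the optimal $x$ in problem $u$ either equals $\lambda$ or lies in $u+K$. In the original coordinates, this gives $x\in\Lambda$ and $\|y\|\le11\rho$. Thus $\|(x,y)\|\le R$, and the unconstrained minimizer is feasible. □

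### Choosing the Scale

Let $h_*$ attain the maximum in $\Gamma_m$. For a large constant $C_3$, choose

$$1/h=\max\{4,\lfloor1/(C_3h_*)\rfloor\},\qquad \tau=\frac{2\epsilon}{c_0\psi_0h^2}.$$

Then $h\asymp h_*$, and $h\ge C_3\epsilon^{1/\bar\nu}$ for small $\epsilon$. In particular, $p=O(\log(1/\epsilon))$, and $\tau\le1/2$ if $C_3$ is large.

Lemma 6 implies $\|V(\cdot,\tau)\|_{H^{\nu+d/2}}\le C\tau$. Dilation by $h\le1$ multiplies this norm by at most $h^{-\nu}$. Consequently,

$$\|F_u\|_k\le Ch^{2-\nu}\tau\le C'\epsilon h^{-\nu}\le C'C_3^{-\nu}\le B$$

for large $C_3$. This proves (A3).

Finally, $\min F_u\le-2\epsilon$, and $F_u$ vanishes outside $h(u+K)$. A successful algorithm in problem $u$ must therefore output $\hat\lambda\in h(u+K)$. These $M$ sets are disjoint.

### Lower Bounding the Cost with Reuse

Let $N_u$ count the queries with $y/\rho\in S_u$, so that $\sum_uN_u\le Q$. Let $\mathbb P_u$ be the law of the transcript in problem $u$, including the algorithm's randomness. Suppose that $\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\kappa\,\mathbb E_0N_u$ for every $u$. Pinsker's and Jensen's inequalities give

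$$\frac1M\sum_u\mathbb P_u\big(\hat\lambda\in h(u+K)\big)\le\frac1M+\sqrt{\frac{\kappa Q}{2M}}.$$

Since $M\ge4$, success with probability at least $0.6$ in every problem $u$ implies

$$Q\ge\frac{M}{5\kappa}.\tag{B.2}$$

The answer to a query in $S_u$ is determined by the query and by bit $\xi_u$ of the selected example. Reveal this bit to the algorithm. Answers outside the caps do not depend on the example.

A previously revealed bit adds no divergence, and an unrevealed bit is independent of the past. The chain rule therefore allows

$$\kappa=\mathrm{KL}\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}((1-\tau)q)\big)\le\frac{\tau^2q^2}{(1-\tau)q\,(1-(1-\tau)q)}\le4q\tau^2.$$

By (B.2), $Q\ge c\,h^{4-d}/(q\epsilon^2)\ge c'\epsilon^{-2}\Gamma_4$.

### Lower Bounding the One-Pass Cost

In problem $u$, now use the loss

$$L_u(\lambda,\theta)+\zeta^0+\langle\zeta^1,\theta\rangle,$$

and do the same with $L_0$ in problem $0$. The vector $\zeta=(\zeta^0,\zeta^1)$ is drawn from $\mathcal N(0,\sigma^2I_{p+1})$ and replaced by zero if its norm exceeds $1/4$. By symmetry it has mean zero. The risks are unchanged, and (A1)–(A3) still hold.

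We may assume $Q\le\epsilon^{-2}\Gamma_2\le\epsilon^{-2-d/2}$. By Markov's inequality applied to $e^{\|\zeta\|^2/(4\sigma^2)}$, one replacement has probability at most $2^{(p+1)/2}e^{-1/(64\sigma^2)}$. Take $\sigma^{-2}=C\log(1/\epsilon)$ with $C$ large. The probability of any replacement in $Q$ queries is then at most $1/20$. Thus the algorithm succeeds with probability at least $0.6$ when given untruncated Gaussian noise.

The $\lambda$-gradient is the same in all problems. The rest of an answer is equivalent to

$$\big(\ell-\langle\nabla_\theta\ell,\theta\rangle,\ \nabla_\theta\ell\big).$$

Since no index is repeated, this vector is conditionally Gaussian with covariance $\sigma^2I$. Furthermore,

$$L_u-L_0=-c_0h^2\tau\,\varphi_u(y/\rho).$$

The two conditional means therefore agree unless $y/\rho\in S_u$. There, $\|y\|\le13\rho$, and they differ by at most $C\epsilon/\rho$. We may take $\kappa=C\epsilon^2/(\rho^2\sigma^2)$. Equation (B.2) gives

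$$Q\ge\frac{c\,h^{2-d}}{q\,\epsilon^2\log(1/\epsilon)}\ge\frac{c'\,\Gamma_2}{\epsilon^2\log(1/\epsilon)}.$$

This proves Theorem 1. □

**Remark 2.** If smoothness of the loss in $\lambda$ is dropped, the usual bump argument (Scarlett et al., 2017) applies even with reuse. Take the loss $\frac1{11}\sum_u(\xi_u-\frac12)\alpha(\lambda/h-u)$, with $q=1/2$, $\tau=4\epsilon$, and $h$ a sufficiently large multiple of $\epsilon^{1/\nu}$. Each query reveals at most one bit. Counting queries per cell in (B.2) gives $Q\ge c\epsilon^{-2-d/\nu}$.

## C Proof of Lemma 2

Write $f=L(\lambda,\cdot)$, let $\theta^*$ minimize $f$ on $\Theta$, and put $\Delta(\theta)=f(\theta)-f(\theta^*)$. Strong convexity and $\operatorname{diam}\Theta=2$ give

$$(h^2+\mu)\|\theta'-\theta^*\|^2\le4h^2+2\Delta(\theta')\le16dh^2.$$

Thus $\theta^*\in\Theta'$. Also, $\|(\lambda,\theta)-w'\|\le Cr$ for all $\theta\in\Theta'$.

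For a convex 1-smooth function on $\mathbb R^p$, the squared difference of two gradients is at most twice the Bregman divergence. Take expectations and use $\langle\nabla f(\theta^*),\theta-\theta^*\rangle\ge0$. As in Xiao & Zhang (2014), this gives

$$\mathbb E\|\nabla_\theta\ell(\lambda,\theta,z)-\nabla_\theta\ell(\lambda,\theta^*,z)\|^2\le2\Delta(\theta)\qquad(\theta\in\Theta).$$

Apply this at $\theta$ and at $\theta'$, and then change $\lambda$ to $\lambda'$ using (A1). We obtain

$$\mathbb E\|\nabla_\theta\ell(\lambda,\theta,z)-\nabla_\theta\ell(w',z)\|^2\le C\big(h^2+\Delta(\theta)\big).\tag{C.1}$$

### Upper Bounding the Training Error

Let $\mathbb E_i$ condition on the history before step $i$, and put $\Delta_i=\Delta(\theta_i)$. Write

$$g_i=\nabla f(\theta_i)+v+\zeta_i,\qquad v=\hat g'_\theta-\nabla_\theta L(w').$$

Then $\|v\|\le b/r$, $\mathbb E_i\zeta_i=0$, and $\|\zeta_i\|\le Cr$. By (C.1), $\mathbb E_i\|\zeta_i\|^2\le C(h^2+\Delta_i)$.

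We follow the one-step argument for smooth SGD (Lan, 2012). With $s_i=\theta_{i+1}-\theta_i$, convexity and smoothness give

$$\Delta_{i+1}\le\langle\nabla f(\theta_i),\theta_{i+1}-\theta^*\rangle+\tfrac12\|s_i\|^2.$$

The projection gives

$$2\eta\langle g_i,\theta_{i+1}-\theta^*\rangle\le\|\theta_i-\theta^*\|^2-\|\theta_{i+1}-\theta^*\|^2-\|s_i\|^2.$$

Take $c_1\le1/2$, so that $\eta\le1/2$, and use $-\langle\zeta_i,s_i\rangle\le\eta\|\zeta_i\|^2+\|s_i\|^2/(4\eta)$. Together, these inequalities yield

$$\Delta_{i+1}\le\frac{\|\theta_i-\theta^*\|^2-\|\theta_{i+1}-\theta^*\|^2}{2\eta}+8\sqrt d\,b+X_i,\tag{C.2}$$

where $X_i=\eta\|\zeta_i\|^2-\langle\zeta_i,\theta_i-\theta^*\rangle$. With constants independent of $c_1$,

$$|X_i|\le Cr^2,\qquad \mathbb E_iX_i\le C\eta(h^2+\Delta_i),\qquad \mathbb E_iX_i^2\le Cr^2(h^2+\Delta_i).$$

Put $\omega=\eta/r^2$. For small $c_1$, we have $|\omega X_i|\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ then gives

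$$\mathbb E_ie^{\omega X_i}\le\exp\{C\omega\eta(h^2+\Delta_i)\}.$$

Apply Markov's inequality to the resulting supermartingale. With probability at least $1-e^{-\iota}$,

$$\sum_{i<n}X_i\le C\eta\sum_{i<n}(h^2+\Delta_i)+\frac{r^2\iota}\eta.$$

Choose $c_1$ so that $C\eta\le1/2$. Sum (C.2), absorb the terms $\Delta_i$ with $i\ge1$ on the left, and use $\Delta_0\le5dh^2$. By convexity,

$$\Delta(\bar\theta)\le C\left(\frac{r^2\iota}{\eta n}+\eta h^2+b\right)\le C'(a+b).\tag{C.3}$$

### Upper Bounding the Value and Gradient Errors

Condition on a training run satisfying (C.3). By convexity, $\Delta\le Ch^2$ on the segment $\theta(t)=\theta'+t(\bar\theta-\theta')$, $0\le t\le1$. Decompose

$$\begin{aligned}U^0={}&\ell(\lambda,\theta',z)-\ell(w',z)-\langle\nabla_\lambda\ell(w',z),\lambda-\lambda'\rangle\\&+\int_0^1\big\langle\nabla_\theta\ell(\lambda,\theta(t),z)-\nabla_\theta\ell(w',z),\,\bar\theta-\theta'\big\rangle\,dt.\end{aligned}$$

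The first line is at most $Ch^2\le C'hr$ in absolute value. By (C.1), the integral has second moment at most $Ch^2r^2$. Smoothness also gives $|U^0|\le Cr^2$ and $\|U^1\|\le Cr$. Applying (C.1) to the $\theta$-part of $U^1$, we find that $U=(U^0,D_hU^1)$ satisfies

$$\|U\|\le Cr^2,\qquad \mathbb E\|U\|^2\le Ch^2r^2.$$

We use Bernstein's inequality in Hilbert spaces (Pinelis, 1994). If $\|U\|\le b_1$ and $\mathbb E\|U\|^2\le b_2^2$, the average of $n$ independent copies satisfies

$$\|\bar U-\mathbb EU\|\le C\big(b_2\sqrt{\iota/n}+b_1\iota/n\big)\tag{C.4}$$

with probability at least $1-2e^{-\iota}$, for an absolute constant $C$. Here the right side is at most $C(a+a^2/h^2)\le2Ca$. This proves the gradient bound. The value bound follows from

$$\hat L-L(w)=\big(\hat L'-L(w')\big)+\langle\hat g'-\nabla L(w'),w-w'\rangle+\big(\bar U^0-\mathbb EU^0\big),$$

because the middle term is at most $b\|D_h^{-1}(w-w')\|\le Cb$ in absolute value.

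### The One-Pass Version

Inequality (C.2) holds with $b=0$ and $\|\zeta_i\|\le2$. By Azuma's inequality, with probability at least $1-e^{-\iota}$,

$$\Delta(\bar\theta)\le C\left(\frac{r^2}{\eta n}+\eta+r\sqrt{\iota/n}\right)\le C'a.$$

Each validation summand has mean $L(w)-L(w')$ and absolute value at most $Cr$. By Hoeffding's inequality, the added value error is at most $Ca$ with probability at least $1-2e^{-\iota}$.

Both versions make at most $4n$ queries. Since $a\le h^2\le\sqrt2\,hr$, rounding $n$ upward costs only a constant factor. □

## D Proof of Theorem 3

Let $(\lambda^*,\theta^*)$ be a global minimizer. We analyze the face whose relative interior contains $\lambda^*$. The gradient of $L(\cdot,\theta^*)$ along this face vanishes at $\lambda^*$. On the other faces, we need only that the algorithm returns feasible pairs within its query budget. Note that

$$\epsilon^{1/\bar\nu}\le h_J<2\epsilon^{1/\bar\nu},\qquad h_J^2\ge\epsilon.$$

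There are $O(\epsilon^{-d/2})$ transfers, and each uses examples independent of its input. By a union bound, with probability at least $1-\delta$, all direct averages satisfy (C.4), and every transfer whose input meets the hypotheses of Lemma 2 satisfies its conclusions. Sharing examples within a stage does not affect this bound. We work on this event.

### Maintaining the Live Cubes

The *depth* of a checkpoint is the number of transfers leading to it, which is at most $J+1$. Enlarge $C_*$ so that the root's value error and its gradient error at scale $1$ are at most $C_*a$. Set $c_2=1/(16C_*^2)$. We prove the following by induction.

- **(i)** At depth $j$, the gradient error at scale $h_j$ is at most $C_*(j+1)a$. The value error is at most $2C_*^2(j+1)^2a\le\epsilon/8$. For $j\ge1$, the training error satisfies the same bound.
- **(ii)** At level $j\le J$, some live cube contains $\lambda^*$, and every live checkpoint satisfies $L(w)\le F^*+2dh_j^2$.

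Both statements hold at the root, since $L-F^*\le2$.

Suppose they hold at level $j-1$, and put $h=h_{j-1}$. Let $w'=(\lambda',\theta')$ be a live checkpoint, and let $\lambda$ lie in its cube. The reflection $2\lambda'-\lambda$ also lies in the cube. Smoothness gives

$$L(\lambda,\theta')+L(2\lambda'-\lambda,\theta')\le2L(w')+dh^2/4.$$

The second term on the left is at least $F^*$. Therefore

$$L(\lambda,\theta')-F(\lambda)\le L(\lambda,\theta')-F^*\le5dh^2.$$

With $b=C_*ja$, we also have $a+b\le2C_*ja\le\epsilon\le h^2$. Lemma 2 thus applies to every transfer from this checkpoint, and it proves (i) at depth $j$.

For (ii), let $\lambda$ be the center of a child containing $\lambda^*$. Since the gradient along the face vanishes,

$$F(\lambda)\le L(\lambda,\theta^*)\le F^*+dh_j^2/8.$$

This child's estimate is at most $F^*+dh_j^2/8+\epsilon/4$. Every child's estimate is at least $F^*-\epsilon/8$. Since $\epsilon\le h_j^2$, this child is live. Moreover, every live child satisfies

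$$L(w)\le F^*+dh_j^2/8+3\epsilon/8+dh_j^2\le F^*+2dh_j^2.$$

This completes the induction.

### Upper Bounding the Final Error

If $\nu\le2$, statement (ii) shows that the candidate is $8d\epsilon$-optimal. This does not use (A3).

Suppose $\nu>2$, and put $h=h_J$ and $l=\lfloor\nu\rfloor+1$. Extend $F$ to $\mathbb R^d$ with $H^{\nu+d/2}$ norm at most $CB$, and split its Fourier transform at radius $1/h$. By Cauchy–Schwarz, the high-frequency part is uniformly at most

$$CB\left(\int_{\|\omega\|>1/h}\|\omega\|^{-2\nu-d}\,d\omega\right)^{1/2}\le C'h^\nu.$$

The order-$l$ derivatives of the low-frequency part are at most

$$CB\left(\int_{\|\omega\|\le1/h}\|\omega\|^{2l-2\nu-d}\,d\omega\right)^{1/2}\le C'h^{\nu-l}.$$

By Taylor's theorem, on each cube $F$ is within $Ch^\nu\le C'\epsilon$ of a polynomial of degree at most $\lfloor\nu\rfloor$.

Tensor interpolation reproduces this polynomial, and its operator norm in the supremum norm is independent of $h$. By (i), the interpolated values are within $\epsilon/4$ of $F$ at the nodes. Hence each interpolant is within $C\epsilon$ of $F$ throughout its cube.

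One live cube contains $\lambda^*$, so $F(\hat\lambda)\le F^*+C\epsilon$. The last transfer adds at most $\epsilon/8$. For every $\nu$, the final comparison among faces adds $O(\epsilon)$.

### Counting Queries

There are $O(h_j^{-d})$ transfers at scale $h_j$, whether or not the good event occurs. With reuse, they cost

$$O\!\left(\frac\iota{a^2}\sum_{j=0}^Jh_j^{2-d}r(h_j)^2\right)=O\big((J+2)^5\,\iota\,\epsilon^{-2}\Gamma_4\big).$$

In the one-pass version, the summand is $h_j^{-d}r(h_j)^2\le\Gamma_2$. The roots and the final comparison cost $O(\iota/a^2)$, which is absorbed because $\Gamma_m\ge1/2$.

With reuse, each of the $O(J+2)$ stages draws $O(\iota/a^2)$ examples. Finally, replacing $\epsilon$ by $\epsilon/C$ changes all these bounds by constant factors. □

## E Proof of Corollary 4

For $\mu=0$, Theorem 1 gives $Q_{\rm reuse}\ge c\epsilon^{-\beta}$. Take $\epsilon=(c/(2NT))^{1/\beta}$, which is at most $\epsilon_0$ when $NT$ is large. Suppose that $\mathbb ER_T\le T\epsilon/3$ on every problem. By Markov's inequality, the recommendation from a uniformly random round is then $\epsilon$-optimal with probability at least $2/3$. This uses at most $NT<c\epsilon^{-\beta}$ queries, a contradiction.

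For the upper bound, run the method of Theorem 3 successively with $\epsilon=\delta=2^{-i}$, $i=1,2,\dots$, making $N$ queries per round. Recommend the output of the last completed run, or any feasible pair before the first run ends.

Run $i$ has expected excess risk at most $3\cdot2^{-i}$, and the first $i$ runs together use $O(2^{i\beta}i^6)$ queries. The expected regret in round $t$ is therefore $\widetilde O((Nt)^{-1/\beta})$. Since $\beta\ge2$, summing over $t$ gives $\widetilde O(T(NT)^{-1/\beta})$. □
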